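\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{ass}[defn]{Assumption}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{lem}[defn]{Lemma}
\newtheorem{thrm}[defn]{Theorem}
\newtheorem{cor}[defn]{Corollary}
\newtheorem{ex}[defn]{Example}
\newtheorem{remark}[defn]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathscr M}
\newcommand{\G}{\mathscr G}
\newcommand{\V}{\mathcal V}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\vol}{vol}

\title{\Large\bf Sharp Error Bounds for Non-Euclidean\\ Conditional Expectation and Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

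\begin{document}
\maketitle

\begin{abstract}
The intrinsic conditional expectation of a signal on a Cartan--Hadamard manifold is computed by a damped recursion which takes one Exp--Log step per observation. For signals in a ball of radius $r$, curvature at least $-\kappa^2$, and any filtration, the mean squared errors of all the steps sum to at most $\frac{(L-1)^2}{2L-1}\V_r$. Here $L=2\kappa r\coth(2\kappa r)$, and $\V_r$ measures the spread and the motion of the signal. On hyperbolic space of any dimension $d\ge2$, and for every $\kappa r$, this factor is optimal up to a universal constant among deterministic procedures that access the conditional law only through one $\R^d$-valued conditional expectation per step. Without curvature bounds, for c\`adl\`ag signals with locally bounded conditional second moment, the right-continuous version of the fine-grid limit of the recursion exists and is the intrinsic conditional expectation. This gives a constructive and quantitative form of a theorem of Kratsios and Hyndman.
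\end{abstract}

\noindent{\itshape Keywords:} Non-Euclidean Conditional Expectation, Stochastic Filtering, Fr\'echet Mean, Cartan--Hadamard Manifolds, Minimax Lower Bounds.

\noindent{\bf Mathematics Subject Classification (2020):} 60D05, 60G35, 62M20, 62R30, 90C60.

\section{Introduction}
Covariance matrices, and the efficient portfolios built from them, are points of manifolds of non-positive curvature. The natural estimate of a partially observed signal on such a manifold is its intrinsic conditional expectation, which is the center of mass \cite{Karcher} of its conditional law. In \cite{Sturm}, this estimate is constructed in metric spaces of non-positive curvature. In \cite{HiaiLim}, it is extended to general barycentric maps. Evolution equations for centers of mass are obtained in \cite{ArnaudonLi} for stochastic flows, and in \cite{BAG} for the prediction step of a filter on a Lie group.

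In \cite{KH}, Kratsios and Hyndman relate the intrinsic conditional expectation of $X_t$ given $\G_t$ to Euclidean conditional expectations through the equation
\begin{equation}\label{eq:KH}
Y_t=\lim_{n\to\infty}\Exp_{Y_{t-1/n}}\Big(\E\big[\Log_{Y_{t-1/n}}X_t\,\big|\,\G_t\big]\Big),\qquad t>0.
\end{equation}
Their main result, \cite[Theorem 4.6]{KH}, identifies a c\`adl\`ag solution of \eqref{eq:KH} with the intrinsic conditional expectation for squared distance. The existence of that solution is assumed \cite[Assumption A.7]{KH}, and no error bound is given for the recursion on a time grid. Both points matter. On the hyperbolic plane, equation~\eqref{eq:KH} can have no c\`adl\`ag solution, and the recursion can fail to converge (Example~\ref{ex:undamped}).

For one fixed law the recursion is a gradient method, and step sizes that make it converge are studied in \cite{ATV,LWWY}. Moving minimizers on manifolds are tracked in \cite{HWA,ChenSun}. The guarantees there depend on the path length of the target, which for a filter driven by Brownian observations typically diverges as the grid is refined. Lower bounds caused by negative curvature are proved in \cite{HM} for noisy first-order oracles, and in \cite{CB22,CB23} for exact first-order oracles and general geodesically convex objectives. They do not limit a filter which may take the exact conditional expectation of any function of the signal.

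This paper shows that a damped form of the recursion constructs the intrinsic conditional expectation, and determines how much error curvature forces.
\begin{enumerate}[(a)]
\item For signals in a ball of radius $r$ and curvature at least $-\kappa^2$, the sum of all the mean squared errors is at most $\V_r$ times an explicit factor of order $\min\{(\kappa r)^4,\kappa r\}$. The factor is independent of the dimension, the filtration and the number of steps, and it vanishes in Euclidean space. A localized form holds for square-integrable signals on every Cartan--Hadamard manifold (Theorem~\ref{thm:main}(i)).
\item For c\`adl\`ag signals with locally bounded conditional second moment, the right-continuous version of the fine-grid limit exists. It equals the intrinsic conditional expectation at all times (Theorem~\ref{thm:main}(ii)).
\item On $d$-dimensional hyperbolic space, $d\geq2$, no deterministic procedure that uses only one $\R^d$-valued conditional expectation per step improves the factor in (a) by more than a universal constant. The test functions may be arbitrary and adaptively chosen (Theorem~\ref{thm:opt}). If only signals constant in time are admitted, optimality is proved up to a factor $\log(e+\kappa r)$.
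\end{enumerate}
As in the identity of \cite{KH}, only squared distance is considered.

Several earlier ideas are used. The damping is the inverse of a Hessian bound, as in \cite{ATV}. The quantity $\V_r$ is a one-sided, conditional form of the variation budget of \cite{BGZ}, and objective values are telescoped against it as in Euclidean dynamic regret bounds \cite{ZhaoZhang}. The lower bound exploits hyperbolic volume growth and resists the queries one at a time, as in \cite{HM,CB22}. To handle arbitrary test functions without a logarithmic loss, the volume argument of \cite{DG} is applied to the zonoid trimmed regions of \cite{KM}, and is combined with a density-restoring step modeled on \cite{GPW}. The use of the Borsuk--Ulam theorem for small curvature follows the theory of widths \cite{Pinkus}.

Section~\ref{s:prelim} fixes notation, and Section~\ref{s:geom} studies a single step. Section~\ref{s:main} states the main theorem and its consequences for filtering. Section~\ref{s:opt} compares the recursion with competing procedures, and Section~\ref{s:sum} summarizes. The proofs are collected in the appendix.

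\section{Preliminaries and Notation}\label{s:prelim}
Signals are adapted to a filtration $\mathscr F_\bullet$, and the observations form a sub-filtration $\G_\bullet$. Time is indexed by $k=0,1,\dots$ or by $t\ge0$.

Throughout, $(\M,g)$ is a Cartan--Hadamard manifold of dimension $d$: it is complete, simply connected, and of non-positive sectional curvature. Its distance is $d_g$, and $\Log_z$ is the inverse of the exponential map $\Exp_z$. The map $\Log_z$ is $1$-Lipschitz. A point $o\in\M$ is fixed, and $B_r$ is the closed ball of radius $r$ about $o$. The integral of $f$ against $\mu$ is written $\mu(f)$. The set of probability measures with $\mu(d_g^2(o,\cdot))\le r^2$ is denoted by $\mathcal P_r$.

Two increasing functions appear in the estimates:
\[
\zeta(s)\triangleq s\coth s\quad(s\ge0,\ \zeta(0)=1),\qquad
\Psi(L)\triangleq\frac{(L-1)^2}{2L-1}\quad(L\ge1).
\]
Since $\zeta(s)\le1+\min\{s^2/3,s\}$ and $\Psi(L)\le\min\{(L-1)^2,(L-1)/2\}$,
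\begin{equation}\label{eq:psi}
\Psi(\zeta(2s))\le\min\{2s^4,s\}.
\end{equation}
The reverse inequality holds up to a universal constant, because the left side is asymptotic to $16s^4/9$ at zero and to $s$ at infinity.

\section{The Geometry of the Exp--Log Step}\label{s:geom}
For a probability measure $\mu$ with finite second moment, set
\[
F_\mu(z)\triangleq\int d_g^2(z,x)\,\mu(dx),\qquad
V_\mu(z)\triangleq\int\Log_zx\,\mu(dx).
\]
The first proposition collects the required consequences of comparison geometry.

\begin{prop}[Properties of the Mean Squared Distance]\label{prop:F}
The function $F_\mu$ is $C^2$, its gradient is $-2V_\mu$, and $H_\mu\triangleq\frac12\Hess F_\mu\ge I$. It has a unique minimizer $b(\mu)$, and
\begin{equation}\label{eq:PL}
d_g^2(z,b(\mu))\le F_\mu(z)-F_\mu(b(\mu))\le|V_\mu(z)|^2,\qquad z\in\M.
\end{equation}
In particular, $b(\mu)\in B_r$ when $\mu\in\mathcal P_r$. The number
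\[
\Lambda(r)\triangleq\sup\big\{\|H_\mu(z)\|:\ z\in B_r,\ \mu\in\mathcal P_r\big\}
\]
is finite for every $r$. If the sectional curvature is at least $-\kappa^2$, then $\Lambda(r)\le\zeta(2\kappa r)$.
\end{prop}

The second bounds the error which remains after a step by the progress made during that step.

\begin{prop}[One Damped Step]\label{prop:step}
Let $\mu\in\mathcal P_r$, $z\in B_r$, $L\ge\Lambda(r)$, and $z^+=\Exp_z(V_\mu(z)/L)$. Then $z^+\in B_r$, $F_\mu(z^+)\le F_\mu(z)$, and
\begin{align}
|V_\mu(z^+)|&\le(1-1/L)\,|V_\mu(z)|,\label{eq:contract}\\
|V_\mu(z^+)|^2&\le\Psi(L)\big(F_\mu(z)-F_\mu(z^+)\big).\label{eq:progress}
\end{align}
\end{prop}

Both propositions are proved in Appendix~\ref{a:geom}. The following computation shows that an undamped step overshoots.

\begin{ex}[Two Points in Hyperbolic Space]\label{ex:two}
Let the curvature be $-1$, let $w,w'\in T_o\M$ be orthonormal, and let $\mu_*$ be uniform on the two points $\Exp_o(\pm rw)$, where $r>0$. Then $b(\mu_*)=o$. For $a>0$, the point $z_a=\Exp_o(aw')$ is at distance $\ell$ from both atoms, where $\cosh\ell=\cosh r\cosh a$. By symmetry $V_{\mu_*}(z_a)$ is tangent to the geodesic through $o$ and $z_a$. It points toward $o$ and has length $\ell\,\frac{d\ell}{da}=\zeta(\ell)\tanh a$. Hence
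\begin{equation}\label{eq:overshoot}
\big|V_{\mu_*}(z_a)-\Log_{z_a}o\big|=\big(\zeta(\ell)-\zeta(a)\big)\tanh a>0 .
\end{equation}
An undamped step from $z_a$ passes $o$ by exactly this distance.
\end{ex}

\section{Non-Euclidean Conditional Expectations and Their Computation}\label{s:main}
Let $X_0,X_1,\dots$ be $\M$-valued with $\E\,d_g^2(o,X_k)<\infty$, and let $\Pi_k$ be the conditional law of $X_k$ given $\G_k$.

\begin{defn}[Intrinsic Conditional Expectation]
The intrinsic conditional expectation is $b_k\triangleq b(\Pi_k)$. By \eqref{eq:PL}, it is the a.s.\ unique minimizer of $\E\,d_g^2(Z,X_k)$ among $\G_k$-measurable $Z$.
\end{defn}

\begin{defn}[Damped Geodesic Recursion]\label{def:rec}
Fix $r_0\ge0$ and a finite nondecreasing function $L(\cdot)\ge\Lambda(\cdot)$. Set $Z_0=o$, $R_0=r_0$, and
\begin{equation}\label{eq:rec}
R_k\triangleq\max\big\{R_{k-1},F_{\Pi_k}(o)^{1/2}\big\},\qquad
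Z_k\triangleq\Exp_{Z_{k-1}}\Big(\frac1{L(R_k)}\,\E\big[\Log_{Z_{k-1}}X_k\,\big|\,\G_k\big]\Big).
\end{equation}
\end{defn}

When the curvature is at least $-\kappa^2$, one may take $L(r)=\zeta(2\kappa r)$. For $\kappa=0$ this is the step in \eqref{eq:KH}. If the signal takes values in $B_r$ and $r_0=r$, then $R_k=r$, and each step uses exactly one $\R^d$-valued conditional expectation. In general one more scalar conditional expectation is needed to update $R_k$.

\begin{defn}[Signal Variation]
The variation of the signal at radius $r$ is
\[
\V_r\triangleq\E\,d_g^2(o,X_0)+\sum_{k\ge1}\E\,U_k,\qquad
U_k\triangleq\sup_{z\in B_r}\Big(\E\big[d_g^2(z,X_k)-d_g^2(z,X_{k-1})\,\big|\,\G_{k-1}\big]\Big)^+,
\]
where the conditional expectation is computed from a regular conditional law.
\end{defn}

The signal is called \emph{static} if $X_k=X$ for all $k$. In that case $\V_r=\E\,d_g^2(o,X)$, however the observations arrive. More generally, suppose that $A$ is an integrable nondecreasing process with $A_0=0$, and that $d_g^2(z,X_t)-A_t$ is an $\mathscr F_\bullet$-supermartingale for every $z\in B_r$. Then $\V_r\le\E\,d_g^2(o,X_0)+\E A_T$ on every grid $0=t_0<\dots<t_n\le T$. By It\^o's formula and Laplacian comparison, Brownian motion started at a point is an example when the curvature is bounded below.

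In continuous time, the following known fact is used; see \cite{Yor} and \cite[Chapter 2]{BC}. If $X$ is a c\`adl\`ag process in a Polish space and $\G_\bullet$ satisfies the usual conditions, then the conditional laws $\Pi_t$ of $X_t$ given $\G_t$ have a version which is c\`adl\`ag for weak convergence. This version is fixed.

\begin{ass}\label{ass}
The signal is c\`adl\`ag, $\G_\bullet$ satisfies the usual conditions, and $\sup_{t\le T}F_{\Pi_t}(o)<\infty$ a.s.\ for every $T$.
\end{ass}

The last condition is automatic if $X$ is $\G_\bullet$-adapted. It also holds if $\E\sup_{t\le T}d_g^2(o,X_t)<\infty$ for every $T$, by Doob's inequality at rational times and lower semicontinuity of $\mu\mapsto F_\mu(o)$. Write $b_t=b(\Pi_t)$.

\begin{defn}[Geodesic Conditional Expectation]
Take grids $0=t_0^n<t_1^n<\cdots$, each increasing to infinity, whose meshes tend to zero. Run \eqref{eq:rec} on the $n$th grid, and let $Z_t^n$ be its $k$th iterate for $t\in[t_k^n,t_{k+1}^n)$. The geodesic conditional expectation is
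\[
X_t^g\triangleq\lim_{s\downarrow t}\ \lim_{n\to\infty}Z^n_{s-}.
\]
\end{defn}

\begin{thrm}[Quantitative Unification of Conditional Expectations]\label{thm:main}
Let $\M$ be any Cartan--Hadamard manifold.
\begin{enumerate}[(i)]
\item For every square-integrable signal $(X_k)$, every filtration $(\G_k)$, and every $r\ge r_0$ with $\V_r<\infty$,
\begin{equation}\label{eq:main}
\sum_{k\ge1}\E\Big[\one_{\{R_k\le r\}}\,d_g^2(Z_k,b_k)\Big]\le\frac{(L(r)-1)^2}{2L(r)-1}\,\V_r .
\end{equation}
The squared distance may be replaced by the larger excess risk $F_{\Pi_k}(Z_k)-F_{\Pi_k}(b_k)$. For $B_r$-valued signals the indicators equal one. Equality is attained by a static signal.
\item Under Assumption~\ref{ass}, the following hold almost surely, for every choice of grids. The path $b$ is c\`adl\`ag, and $Z^n_{t-}\to b_{t-}$ for all $t>0$. Moreover $Z^n\to b$ uniformly on every compact subset of $(0,\infty)$ containing no jump time of $\Pi$. Consequently $X^g$ exists, and
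\[
X_t^g=b_t\qquad\text{for all }t\ge0 .
\]
\end{enumerate}
\end{thrm}

The proof is in Appendix~\ref{a:main}.

\begin{remark}[The Undamped Equation]\label{rem:KH}
Under Assumption~\ref{ass}, let $Y$ be a c\`adl\`ag solution of \eqref{eq:KH}, with the conditional expectation computed from $\Pi_t$. At each continuity time $t>0$ of $Y$, the equation says $V_{\Pi_t}(Y_t)=0$, so $Y_t=b_t$. Right-continuity gives $Y=b=X^g$. This is the identity of \cite{KH}. Theorem~\ref{thm:main} also applies when no such $Y$ exists.
\end{remark}

\begin{ex}[Damping Is Needed]\label{ex:undamped}
In Example~\ref{ex:two}, let $X_t=z_a$ for $t<1$. For $t\ge1$, let $X_t$ be one random point with law $\mu_*$, and let $\G_\bullet$ be trivial. Then $b$ jumps from $z_a$ to $o$ at time $1$. By \eqref{eq:overshoot} it violates \eqref{eq:KH} at that time, so by Remark~\ref{rem:KH} there is no c\`adl\`ag solution.

Suppose also that $r\ge2$. After time $1$, each undamped step replaces the distance $a$ from $o$ by the right side of \eqref{eq:overshoot}. This is never zero, and it is asymptotic to $(\zeta(r)-1)a$ as $a\to0$. Since $\zeta(r)>2$, the iterates do not converge to $o$, and their squared errors are not summable.
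\end{ex}

\subsection{Filtering Errors}
For a continuous-time signal, let $\V_r(T)$ be the supremum of $\V_r$ over grids $0=t_0<\dots<t_n\le T$.

\begin{cor}[Rate of Convergence]\label{cor:rate}
Suppose that Assumption~\ref{ass} holds and that the signal takes values in $B_r$. Let $Z^h$ be the piecewise constant recursion on the grid $t_k=kh$, with $r_0=r$ and $L=L(r)$. If $T$ is a multiple of $h$, then
\[
\E\int_0^Td_g^2(Z_t^h,b_t)\,dt\le\frac{L^2}{2L-1}\,\V_r(T)\,h .
\]
\end{cor}

\begin{cor}[Unbounded Static Signals]\label{cor:third}
Let the curvature be at least $-\kappa^2$, and take $L(r)=\zeta(2\kappa r)$ and $r_0=0$. For every static signal with finite third moment and every filtration,
\[
\sum_{k\ge1}\E\,d_g^2(Z_k,b_k)\le7\kappa\,\E\,d_g^3(o,X).
\]
\end{cor}

Both are proved in Appendix~\ref{a:cor}. The positive-definite matrices with the trace metric have curvature in $[-\frac12,0]$, and so does the Markowitz space of \cite{KH}. On these spaces the bounds hold with $\kappa=1/\sqrt2$, whatever the number of assets.

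\section{Optimality Results}\label{s:opt}
A filter could use test functions other than $\Log$, choose its steps differently, or remember its past. The next definition allows all of these.

\begin{defn}[Euclidean Procedure]
An \emph{$m$-procedure} on $B_r$ is a sequence of Borel maps
\[
\phi_k:(\R^m)^{k-1}\times B_r\to\R^m,\qquad \Gamma_k:(\R^m)^k\to\M,\qquad k\ge1,
\]
with $\phi_k(y_1,\dots,y_{k-1};\cdot)$ bounded for each fixed $y_1,\dots,y_{k-1}$. On a $B_r$-valued signal it computes the Euclidean conditional expectations and estimates
\[
y_k=\Pi_k\big(\phi_k(y_1,\dots,y_{k-1};\cdot)\big),\qquad \hat Z_k=\Gamma_k(y_1,\dots,y_k).
\]
\end{defn}

A procedure is thus deterministic, and it learns about the model and the observations only through the $y_k$. Let $C_m$ be the infimum of the constants $C$ for which some $m$-procedure satisfies
\[
\sum_{k\ge1}\E\,d_g^2(\hat Z_k,b_k)\le C\,\V_r
\]
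for all $B_r$-valued signals and all filtrations with $\V_r<\infty$. Let $C_m^0\le C_m$ be the same infimum when only static signals are admitted. Written in a global frame, the recursion \eqref{eq:rec} with $r_0=r$ is a $d$-procedure.

\begin{thrm}[Minimax Optimality]\label{thm:opt}
There is a universal constant $c>0$ with the following property. Let $\M$ be hyperbolic space of dimension $d\ge2$ and curvature $-\kappa^2<0$. Let $r>0$ and $\psi=\Psi(\zeta(2\kappa r))$.
\begin{enumerate}[(i)]
\item $c\,\psi\le C_d\le\psi$. In particular, $C_d$ is of order $\min\{(\kappa r)^4,\kappa r\}$, uniformly in $d$.
\item If $m\ge d$ and $\kappa r\ge50m/d$, then $C_m\ge c\,\kappa r\,d/m$.
\item $C_d^0\ge c\,\psi/\log(e+\kappa r)$. If $m\ge d$ and $\kappa r\ge\max\{50,\,10(m/d)\log(\kappa r)\}$, then $C_m^0\ge c\,\kappa r\,d/(m\log(\kappa r))$.
\end{enumerate}
\end{thrm}

The proof is in Appendix~\ref{a:opt}. By (ii), in a fixed dimension the linear growth in $\kappa r$ persists for Newton's method, and for any deterministic method which uses a fixed number of conditional moments per step. By (iii), on hyperbolic space the third moment in Corollary~\ref{cor:third} cannot be replaced by a constant times a $p$th moment with $2\le p<3$. Indeed, $\E\,d_g^p(o,X)\le r^{p-2}\V_r$ for static signals in $B_r$.

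\section{Summary}\label{s:sum}
The identity of \cite{KH} has been turned into a construction. On every Cartan--Hadamard manifold, under Assumption~\ref{ass}, the damped recursion recovers the intrinsic conditional expectation, jumps included. For bounded signals its total mean squared error is bounded independently of the grid whenever the signal variation is. On hyperbolic space, the factor in this bound is optimal up to a universal constant among deterministic procedures which use the same number of Euclidean conditional expectations.

Two questions are not settled here. For static signals and large $\kappa r$, the upper and lower bounds differ by a logarithmic factor. Randomized procedures are not covered by the lower bounds.

\begin{thebibliography}{99}\small
\bibitem{ATV} B. Afsari, R. Tron, and R. Vidal. On the convergence of gradient descent for finding the Riemannian center of mass. \emph{SIAM J. Control Optim.}, 51:2230--2260, 2013.
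\bibitem{ArnaudonLi} M. Arnaudon and X.-M. Li. Barycenters of measures transported by stochastic flows. \emph{Ann. Probab.}, 33:1509--1543, 2005.
\bibitem{BC} A. Bain and D. Crisan. \emph{Fundamentals of Stochastic Filtering}. Springer, 2009.
\bibitem{BAG} M. B\'en\'efice, M. Arnaudon, and A. Giremus. Continuous-time filtering in Lie groups: estimation via the Fr\'echet mean of solutions to stochastic differential equations. arXiv:2504.13502, 2025.
\bibitem{BGZ} O. Besbes, Y. Gur, and A. Zeevi. Non-stationary stochastic optimization. \emph{Oper. Res.}, 63:1227--1244, 2015.
\bibitem{ChenSun} H. Chen and Q. Sun. Decentralized online Riemannian optimization with dynamic environments. arXiv:2410.05128, 2024.
\bibitem{CB22} C. Criscitiello and N. Boumal. Negative curvature obstructs acceleration for strongly geodesically convex optimization, even with exact first-order oracles. In \emph{Conference on Learning Theory}, 2022.
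\bibitem{CB23} C. Criscitiello and N. Boumal. Curvature and complexity: better lower bounds for geodesically convex optimization. In \emph{Conference on Learning Theory}, 2023.
\bibitem{DG} L. Danzer and B. Gr\"unbaum. \"Uber zwei Probleme bez\"uglich konvexer K\"orper von P. Erd\H{o}s und von V. L. Klee. \emph{Math. Z.}, 79:95--99, 1962.
\bibitem{GPW} M. G\"o\"os, T. Pitassi, and T. Watson. Query-to-communication lifting for BPP. In \emph{Foundations of Computer Science}, 2017.
\bibitem{HM} L. Hamilton and A. Moitra. A no-go theorem for robust acceleration in the hyperbolic plane. In \emph{Advances in Neural Information Processing Systems}, 2021.
\bibitem{HiaiLim} F. Hiai and Y. Lim. Convergence theorems for barycentric maps. arXiv:1805.08558, 2018.
\bibitem{HWA} Z. Hu, G. Wang, and J. Abernethy. Minimizing dynamic regret on geodesic metric spaces. arXiv:2302.08652, 2023.
\bibitem{Karcher} H. Karcher. Riemannian center of mass and mollifier smoothing. \emph{Comm. Pure Appl. Math.}, 30:509--541, 1977.
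\bibitem{KM} G. Koshevoy and K. Mosler. Zonoid trimming for multivariate distributions. \emph{Ann. Statist.}, 25:1998--2017, 1997.
\bibitem{KH} A. Kratsios and C. B. Hyndman. Non-Euclidean conditional expectation and filtering. arXiv:1710.05829, version of September 2018.
\bibitem{LWWY} C. Li, X. Wang, J. Wang, and J.-C. Yao. Convergence analysis of gradient algorithms on Riemannian manifolds without curvature constraints and application to Riemannian mass. arXiv:1910.02280, 2019.
\bibitem{Pinkus} A. Pinkus. \emph{$n$-Widths in Approximation Theory}. Springer, 1985.
\bibitem{RS} C. A. Rogers and G. C. Shephard. The difference body of a convex body. \emph{Arch. Math.}, 8:220--233, 1957.
\bibitem{Sturm} K.-T. Sturm. Nonlinear martingale theory for processes with values in metric spaces of nonpositive curvature. \emph{Ann. Probab.}, 30:1195--1222, 2002.
\bibitem{Yor} M. Yor. Sur les th\'eories du filtrage et de la pr\'ediction. In \emph{S\'eminaire de Probabilit\'es XI}, Lecture Notes in Math. 581. Springer, 1977.
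\bibitem{ZhaoZhang} P. Zhao and L. Zhang. Improved analysis for dynamic regret of strongly convex and smooth functions. In \emph{Learning for Dynamics and Control}, 2021.
\end{thebibliography}

\appendix
\section{Proofs}
\subsection{Proofs for the Exp--Log Step}\label{a:geom}
\begin{proof}[Proof of Proposition~\ref{prop:F}]
The function $d_g^2$ is smooth on $\M\times\M$. Its gradient in the first variable is $-2\Log_zx$, and Hessian comparison gives $H_{\delta_x}\ge I$.

For each $r$ there is a constant $K_r$ such that
\begin{equation}\label{eq:local}
\|H_{\delta_x}(z)\|\le K_r\big(1+d_g(z,x)\big),\qquad z\in B_r,\ x\in\M .
\end{equation}
For $d_g(z,x)\le1$ this follows from compactness. Otherwise, let $x'$ be the point at distance $1$ from $z$ on the geodesic to $x$, and write $\rho_x=d_g(\cdot,x)$. Then $\rho_x\le\rho_{x'}+d_g(x',x)$, with equality at $z$. Hence $\Hess\rho_x\le\Hess\rho_{x'}$ at $z$, and the right side is uniformly bounded by compactness. Since $H_{\delta_x}=\nabla\rho_x\otimes\nabla\rho_x+\rho_x\Hess\rho_x$, the bound \eqref{eq:local} follows.

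By \eqref{eq:local} and dominated convergence, $F_\mu$ is $C^2$, $H_\mu=\int H_{\delta_x}\,\mu(dx)\ge I$, and $\Lambda(r)\le K_r(1+2r)$. Integrating $H_\mu\ge I$ along a geodesic gives
\[
F_\mu(y)\ge F_\mu(z)-2\langle V_\mu(z),\Log_zy\rangle+d_g^2(z,y).
\]
So $F_\mu$ is coercive and has a minimizer. Taking that minimizer as the base point gives uniqueness and the first inequality in \eqref{eq:PL}. The right side is at least $F_\mu(z)-|V_\mu(z)|^2$, which gives the second. For $\mu\in\mathcal P_r$ one has $|V_\mu(o)|\le r$, so $b(\mu)\in B_r$.

If the curvature is at least $-\kappa^2$, Hessian comparison gives $\|H_{\delta_x}(z)\|\le\zeta(\kappa d_g(z,x))$. The function $\zeta(\sqrt s)=1+\sum_{j\ge1}2s/(s+\pi^2j^2)$ is concave. Jensen's inequality yields $\|H_\mu(z)\|\le\zeta(\kappa F_\mu(z)^{1/2})$, and $F_\mu(z)^{1/2}\le2r$ for $z\in B_r$ and $\mu\in\mathcal P_r$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
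Let $v=V_\mu(z)$, which may be assumed nonzero, and let $\gamma(u)=\Exp_z(uv/L)$ for $u\in[0,1]$.

\emph{The step stays in the ball.} Put $f(u)=d_g^2(o,\gamma(u))$. Since $\Log_z$ is $1$-Lipschitz, $|v-\Log_zo|\le r$. Expanding the square gives
\[
f'(0)=-\frac2L\langle v,\Log_zo\rangle\le-\frac1L\big(|v|^2+f(0)-r^2\big).
\]
Either $f(0)<r^2$ or $f'(0)<0$, so $\gamma$ stays in $B_r$ for a positive time. While it does, $f''\le2|v|^2/L$, because $\delta_o\in\mathcal P_r$. Therefore, as long as $\gamma([0,u])\subset B_r$,
\[
f(u)-r^2\le(1-u/L)\big(f(0)-r^2\big)-u(1-u)|v|^2/L .
\]
The right side is negative for $0<u<1$. Thus $\gamma$ cannot leave $B_r$ before time $1$.

\emph{The two estimates.} Work in a parallel orthonormal frame along $\gamma$. Put $q=1-1/L$ and $A(u)=I-H_\mu(\gamma(u))/L$, so that $0\le A(u)\le qI$. Integration of $\nabla V_\mu=-H_\mu$ and Taylor's formula for $F_\mu\circ\gamma$ give
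\[
V_\mu(z^+)=\int_0^1A(u)v\,du,\qquad
L\big(F_\mu(z)-F_\mu(z^+)\big)=|v|^2+2\int_0^1(1-u)\langle A(u)v,v\rangle\,du .
\]
These imply \eqref{eq:contract} and $F_\mu(z^+)\le F_\mu(z)$. They also give \eqref{eq:progress} when $q=0$.

For $q>0$, write $|A(u)v|=q|v|\chi(u)$ with $0\le\chi\le1$. Since $A^2\le qA$, one has $\langle Av,v\rangle\ge q|v|^2\chi^2$. Consequently
\begin{align*}
\frac{L\big(F_\mu(z)-F_\mu(z^+)\big)}{|v|^2}
&\ge1+q-2q\int_0^1(1-u)(1-\chi^2)\,du\ \ge\ 1-q+2q\int_0^1\chi^2\,du\\
&\ge(1+q)\Big(\int_0^1\chi\,du\Big)^2\ \ge\ (1+q)\frac{|V_\mu(z^+)|^2}{q^2|v|^2}.
\end{align*}
This is \eqref{eq:progress}, because $Lq^2/(1+q)=\Psi(L)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{a:main}
\begin{proof}[Proof of (i)]
The conditional expectation in \eqref{eq:rec} is $V_{\Pi_k}(Z_{k-1})$, and $\Pi_k\in\mathcal P_{R_k}$ for $k\ge1$. By Proposition~\ref{prop:step} and induction, $Z_k\in B_{R_k}$. In particular $Z_k$ is square-integrable. Put
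\[
\mathcal E_k=F_{\Pi_k}(Z_k)-F_{\Pi_k}(b_k),\qquad
\Delta_k=F_{\Pi_k}(Z_{k-1})-F_{\Pi_k}(Z_k)\ge0 .
\]
By \eqref{eq:PL} and \eqref{eq:progress},
\begin{equation}\label{eq:onestep}
d_g^2(Z_k,b_k)\le\mathcal E_k\le\Psi(L(R_k))\,\Delta_k,\qquad k\ge1.
\end{equation}
The events $\Omega_k=\{R_k\le r\}\in\G_k$ decrease, and $\Omega_0$ is the whole space. Let $e_k=\E[\one_{\Omega_k}d_g^2(Z_k,X_k)]$. The point $Z_{k-1}$ is $\G_{k-1}$-measurable and lies in $B_r$ on $\Omega_{k-1}$. Therefore
\begin{align*}
\E[\one_{\Omega_k}\Delta_k]
&=\E\big[\one_{\Omega_k}d_g^2(Z_{k-1},X_k)\big]-e_k\\
&\le\E\big[\one_{\Omega_{k-1}}d_g^2(Z_{k-1},X_k)\big]-e_k\ \le\ e_{k-1}+\E\,U_k-e_k .
\end{align*}
Summing gives $\sum_k\E[\one_{\Omega_k}\Delta_k]\le\V_r$. Since $\Psi(L(R_k))\le\Psi(L(r))$ on $\Omega_k$, inequality \eqref{eq:onestep} proves \eqref{eq:main} and its version for $\mathcal E_k$.

For equality, let every $X_k$ be one fixed point at distance $r$ from $o$. Then $\V_r=r^2$ and $d_g(Z_k,b_k)=q^kr$, where $q=1-1/L(r)$. Finally, $\sum_{k\ge1}q^{2k}=\Psi(L(r))$.
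\end{proof}

\begin{proof}[Proof of (ii)]
The argument is pathwise. Fix $T$, and choose $r\ge r_0$ with $\Pi_t\in\mathcal P_r$ for all $t\le T$. Let $\|\cdot\|_r$ be the supremum norm of vector fields on $B_r$.

The set $\mathcal P_r$ is weakly closed. If $\mu_j\to\mu$ weakly in $\mathcal P_r$, then $V_{\mu_j}\to V_\mu$ pointwise by uniform integrability. The convergence is uniform on $B_r$, because the covariant derivatives are bounded there by $\Lambda(r)$. Thus $t\mapsto V_{\Pi_t}$ is c\`adl\`ag for $\|\cdot\|_r$. By \eqref{eq:PL}, $d_g(b(\mu),b(\nu))\le\|V_\mu-V_\nu\|_r$ on $\mathcal P_r$, so $b$ is c\`adl\`ag.

Consider any grid $(t_k)$. Put $q=1-1/L(r)$ and $\varrho_k=|V_{\Pi_{t_k}}(Z_k)|$. For $t_k\le T$ one has $\varrho_k\le2r$, and \eqref{eq:contract} gives
\[
\varrho_k\le q\big(\varrho_{k-1}+\|V_{\Pi_{t_k}}-V_{\Pi_{t_{k-1}}}\|_r\big).
\]
Let $J\subset[0,T]$ be an interval on which the oscillation of $t\mapsto V_{\Pi_t}$ is at most $\varepsilon$. If $t_{k-j},\dots,t_k\in J$, then iteration and \eqref{eq:PL} give
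\begin{equation}\label{eq:window}
d_g(Z_k,b_s)\le\varrho_k+\varepsilon\le2rq^j+L(r)\varepsilon,\qquad s\in J .
\end{equation}

Let $0<t<T$ and $\varepsilon>0$. For small $\delta$, one may take $J=[t-\delta,t)$. Let $t_k$ be the last grid point before $t$, and let $s\uparrow t$ in \eqref{eq:window}. The number of grid points in $J$ tends to infinity, so $\limsup_nd_g(Z^n_{t-},b_{t-})\le L(r)\varepsilon$. Hence $Z^n_{t-}\to b_{t-}$.

If $\Pi$ is continuous at $t$, one may take $J=[t-\delta,t+\delta]$. Then \eqref{eq:window} gives
\[
\limsup_n\ \sup_{|s-t|\le\delta/2}d_g(Z_s^n,b_s)\le L(r)\varepsilon .
\]
A finite cover proves the uniform convergence. Since $T$ is arbitrary, $X_t^g=\lim_{s\downarrow t}b_{s-}=b_t$ for all $t\ge0$.
\end{proof}

\subsection{Derivation of the Filtering Errors}\label{a:cor}
\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Let $v_t=\E\,d_g^2(b_t,X_t)$, and let $U(s,t)$ be the term $\E\,U_k$ associated with consecutive grid points $s<t$. For every $\G_s$-measurable $Z$ with values in $B_r$,
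\[
\E\,d_g^2(Z,X_t)\le\E\,d_g^2(Z,X_s)+U(s,t).
\]
The choice $Z=b_s$ shows that $a(s,t)\triangleq v_s-v_t+U(s,t)\ge0$. For $0<u<h$, the choice $Z=Z_k$ and \eqref{eq:PL} give
\[
\E\,d_g^2(Z_k,b_{kh+u})\le\E\,d_g^2(Z_k,X_{kh+u})-v_{kh+u}\le\E\,\mathcal E_k+a(kh,kh+u).
\]
Sum over $0\le k<T/h$. After the nonnegative terms $a(kh+u,kh+h)$ are added, the terms $v_t$ telescope. Hence
\[
\sum_ka(kh,kh+u)\le v_0+\V_r(T)-\E\,d_g^2(o,X_0)=\V_r(T)-\E\,\mathcal E_0 .
\]
By Theorem~\ref{thm:main}(i), applied to the signal stopped at $T$, the sum of the errors is at most $(1+\Psi(L))\V_r(T)$. Integrate over $u$, and note that $1+\Psi(L)=L^2/(2L-1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:third}]
By \eqref{eq:onestep} and \eqref{eq:psi}, $d_g^2(Z_k,b_k)\le\kappa R_k\Delta_k$. For a static signal, $\Delta_k=\E[d_g^2(Z_{k-1},X)-d_g^2(Z_k,X)\,|\,\G_k]$. Telescoping gives
\[
\E\Big[\sum_{k\ge j}\Delta_k\,\Big|\,\G_j\Big]\le F_{\Pi_j}(Z_{j-1})\le(R_{j-1}+R_j)^2 .
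\]
Write $R_k=\sum_{j=1}^k(R_j-R_{j-1})$, and use $(y-x)(x+y)^2\le\frac43(y^3-x^3)$ for $0\le x\le y$. Then
\[
\E\sum_kR_k\Delta_k\le\E\sum_j(R_j-R_{j-1})(R_{j-1}+R_j)^2\le\frac43\,\E\sup_kR_k^3 .
\]
Doob's $L^{3/2}$ inequality for the martingale $F_{\Pi_k}(o)$ gives $\E\sup_kR_k^3\le3^{3/2}\,\E\,d_g^3(o,X)$. The result follows since $4\sqrt3<7$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:opt}}\label{a:opt}
The constants $C_m$ and $C_m^0$ are invariant under rescaling of the metric, so let $\kappa=1$. Each lower bound is obtained from two signals, with trivial observation filtration, on which a given procedure computes the same values $y_k$ although the intrinsic conditional expectations differ.

Let $\mathbb S$ be the unit sphere of $T_o\M$, and let $\sigma$ be its uniform probability measure. For $\xi,\eta\in\mathbb S$ and $s\ge0$, put
\[
x(\xi)=\Exp_o(r\xi),\qquad G(\xi,\eta)=\log\frac2{|\xi-\eta|}\in[0,\infty],\qquad
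Q(\eta,s)=\{\xi:G(\xi,\eta)\ge s\}.
\]
The set $Q(\eta,s)$ is called a cap of depth $s$. Set $\alpha=(d-1)/2$ and $\beta=m/d\ge1$. Then $1/\alpha\le2$ and $m/\alpha\le4\beta$.

\begin{lem}[Hyperbolic Estimates]\label{lem:hyp}
For $\xi,\eta\in\mathbb S$, $s\ge0$, and $0\le a\le r$,
\begin{gather}
\sigma(Q(\eta,s))\le(4e^{-s})^{2\alpha},\label{eq:cap}\\
\big|d_g(\Exp_o(a\eta),x(\xi))-\big(r+a-2\min\{a,G(\xi,\eta)\}\big)\big|\le2 .\label{eq:tree}
\end{gather}
Moreover, let $\mu,\mu'$ be probability measures on $B_r$ which give mass at least $7/8$ to points $x,x'$ respectively, where $d_g(x,x')\ge r$. Then
\begin{equation}\label{eq:two}
d_g^2(z,b(\mu))+d_g^2(z,b(\mu'))\ge r^2/8,\qquad z\in\M.
\end{equation}
\end{lem}
\begin{proof}
A cap of depth $s$ has angular radius at most $\pi e^{-s}$. A cap of angular radius $\vartheta$ has measure at most $\vartheta^{d-1}$. This is trivial for $\vartheta\ge1$. For $\vartheta<1$, substitute $t=2\vartheta u/\pi$ in $\int_0^\vartheta\sin^{d-2}t\,dt$, and use $\sin(2\vartheta u/\pi)\le\vartheta\sin u$ on $[0,\pi/2]$. This proves \eqref{eq:cap}.

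Let $\ell$ be the distance in \eqref{eq:tree}, and let $G=G(\xi,\eta)$. The hyperbolic law of cosines reads
\[
\cosh\ell=(1-e^{-2G})\cosh(r-a)+e^{-2G}\cosh(r+a).
\]
With $W=\max\{e^{r-a},e^{r+a-2G}\}$, it gives $W/2\le\cosh\ell\le2W$. Hence $W/2\le e^\ell\le4W$, which implies \eqref{eq:tree}.

By \eqref{eq:PL}, $d_g(x,b(\mu))\le|V_\mu(x)|\le r/4$, and likewise for $\mu'$. So $d_g(b(\mu),b(\mu'))\ge r/2$, and \eqref{eq:two} follows.
\end{proof}

The next lemma hides the position of a heavy atom from one query. The mass added for this purpose has bounded density.

\begin{lem}[Masking]\label{lem:mask}
Let $\lambda$ be a probability measure on $\mathbb S$, and let $f:\mathbb S\to\R^m$ be bounded and Borel. There are $y\in\R^m$ and a Borel set $S'$ with $\lambda(S')\ge\frac12 64^{-m}$ such that, for each $\xi\in S'$, some probability measure $\nu\le2\cdot5^m\lambda$ satisfies
\[
\tfrac78f(\xi)+\tfrac18\nu(f)=y .
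\]
\end{lem}
\begin{proof}
After a translation, $\lambda(f)=0$. Let $K$ be the set of values $\nu(f)$ over probability measures $\nu\le2\cdot5^m\lambda$. It is convex and contains $0$. It is compact by weak-$*$ compactness of the densities.

If a linear functional $l$ vanishes on $K$, then testing the density $1+\varepsilon\,l(f)$ shows that $l(f)=0$ $\lambda$-a.e. So $f$ lies $\lambda$-a.e.\ in the span of $K$. Work in this span, of dimension $j\le m$. The case $j=0$ is trivial.

The set $D=K-K\supset K$ is the unit ball of a norm. Choose a $\frac12$-net $\mathcal N$ of the dual unit sphere with at most $5^m$ elements. Then $\|v\|\le2\max_{l\in\mathcal N}l(v)$ for every $v$. For $l\in\mathcal N$, the event $\{l(f)>1\}$ has $\lambda$-measure less than $(2\cdot5^m)^{-1}$. Otherwise, conditioning $\lambda$ on it would produce a point of $K$ at which $l>1$. Hence $\lambda(f\in2D)\ge\frac12$.

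When $f(\xi)\in2D$, the set $\frac78f(\xi)+\frac18K$ is contained in $2D$. The Rogers--Shephard inequality \cite{RS} states that $\vol(K-K)\le\binom{2j}{j}\vol(K)$ for a convex body in $\R^j$. Since $\binom{2j}j\le4^j$, this set occupies at least a fraction $64^{-m}$ of $2D$. By Fubini's theorem there is $y\in2D$ for which $S'=\{\xi:y\in\frac78f(\xi)+\frac18K\}$ has $\lambda$-measure at least $\frac12 64^{-m}$.
\end{proof}

Repeated masking could concentrate the remaining directions in small caps, and the added mass would then contribute too much to $\V_r$. The following lemma prevents this.

\begin{lem}[Restoring Density]\label{lem:restore}
Let $S'$ be a Borel set of positive $\sigma$-measure in a cap of depth $s'$. There are $s\ge s'$ and a Borel set $S\subset S'$, contained in a cap of depth $s$, such that
\begin{gather}
\sigma(S)e^{\alpha s}\ge\tfrac12\,\sigma(S')e^{\alpha s'},\label{eq:pot}\\
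\sigma\big(S\cap Q(\eta,s+u)\big)\le2e^{-\alpha u}\sigma(S),\qquad\eta\in\mathbb S,\ u\ge0 .\label{eq:spread}
\end{gather}
\end{lem}
\begin{proof}
The supremum of $\sigma(S'\cap Q(\xi,s))e^{\alpha s}$ over $\xi\in\mathbb S$ and $s\ge s'$ is finite by \eqref{eq:cap}. Choose $(\xi,s)$ attaining at least half of it, and put $S=S'\cap Q(\xi,s)$. Comparison with the original cap gives \eqref{eq:pot}. Comparison with $Q(\eta,s+u)$ gives \eqref{eq:spread}.
\end{proof}

\begin{lem}[Large Radius, Moving Signals]\label{lem:moving}
If $r\ge50\beta$, then $C_m\ge r/(8000\beta)$.
\end{lem}
\begin{proof}
Fix an $m$-procedure, and put $n=\lfloor r/(50\beta)\rfloor\ge r/(100\beta)$.

\emph{Step 1: the answers.} Apply Lemma~\ref{lem:restore} to $\mathbb S$, which is a cap of depth $0$, to obtain $(S_0,s_0)$. Suppose that $y_1,\dots,y_{k-1}$ and $(S_{k-1},s_{k-1})$ are defined. Apply Lemma~\ref{lem:mask} to
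\[
\lambda_{k-1}=\sigma(\,\cdot\,|S_{k-1}),\qquad f(\xi)=\phi_k(y_1,\dots,y_{k-1};x(\xi)).
\]
This gives $y_k$ and a set $S'$, which may be taken inside $S_{k-1}$. Apply Lemma~\ref{lem:restore} to $S'$ and $s_{k-1}$ to obtain $(S_k,s_k)$. The sets $S_k$ decrease and the depths $s_k$ are nondecreasing. The numbers $w_k=\sigma(S_k)e^{\alpha s_k}$ satisfy $w_0\ge\frac12$ and $w_k\ge\frac14 64^{-m}w_{k-1}$. Since $m\ge2$,
\begin{equation}\label{eq:wn}
w_n\ge\tfrac12\,128^{-mn}.
\end{equation}

For $\xi\in S_n$ and $1\le k\le n$, let $\nu_k^\xi\le2\cdot5^m\lambda_{k-1}$ be the measure supplied by Lemma~\ref{lem:mask}. Define a signal $X^\xi$ as follows. It starts at $X^\xi_0=o$, it has law
\[
\mu_k^\xi=\tfrac78\,\delta_{x(\xi)}+\tfrac18\,\nu_k^\xi\circ x^{-1}
\]
at time $k=1,\dots,n$, and it is constant after time $n$. The coupling of these laws is arbitrary, and $\G_\bullet$ is trivial. By induction on $k$, the procedure computes $y_1,\dots,y_n$ on every one of these signals. Its first $n$ estimates therefore do not depend on $\xi$.

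\emph{Step 2: the error.} Suppose that $S_n$ lies in a cap of depth $u$. It also lies in a cap of depth $s_n$, so \eqref{eq:cap} gives
\[
w_n^2=\sigma(S_n)\cdot\sigma(S_n)e^{2\alpha s_n}\le(4e^{-u})^{2\alpha}\,4^{2\alpha}.
\]
Together with \eqref{eq:wn}, this yields
\[
u\le2\log4+\frac{\log2+mn\log128}{\alpha}\le6\log2+4\beta n\log128<24\beta n .
\]
Hence there are $\xi_1,\xi_2\in S_n$ with $G(\xi_1,\xi_2)<24\beta n$. By \eqref{eq:tree},
\[
d_g(x(\xi_1),x(\xi_2))\ge2r-48\beta n-2\ge r .
\]
Apply \eqref{eq:two} to $\mu_k^{\xi_1}$ and $\mu_k^{\xi_2}$ for each $k=1,\dots,n$. On one of the two signals, the total squared error is at least $nr^2/16$.

\emph{Step 3: the variation.} It remains to show that $\V_r\le5r^2$ for every $X^\xi$. Fix $\xi\in S_n$ and $z=\Exp_o(a\eta)$ with $0\le a\le r$. Put
\[
D_k=r+a-2\min\{a,\,s_{k-1},\,G(\xi,\eta)\}\in[0,2r],\qquad 1\le k\le n.
\]
This sequence is nonincreasing.

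Fix $k$ and write $s=s_{k-1}$. For $\xi'\in S_{k-1}$, the points $\xi$ and $\xi'$ lie in one cap of depth $s$, so $|\xi-\xi'|/2\le2e^{-s}$. The numbers $\max\{e^{-s},|\xi-\eta|/2\}$ and $\max\{e^{-s},|\xi'-\eta|/2\}$ are then within a factor $3$ of each other. That is, $\min\{s,G(\xi,\eta)\}$ and $\min\{s,G(\xi',\eta)\}$ differ by at most $\log3$. With \eqref{eq:tree}, this gives
\[
|d_g(z,x(\xi'))-D_k|\le2+2\log3+2\big(G(\xi',\eta)-s\big)^+ .
\]
By \eqref{eq:spread} and the density bound on $\nu_k^\xi$,
\[
\int\big(G(\xi',\eta)-s\big)^+\nu_k^\xi(d\xi')\le\int_0^\infty\min\{1,4\cdot5^me^{-\alpha u}\}\,du
=\frac{1+\log4+m\log5}{\alpha}\le12\beta .
\]
Thus $\int|d_g(z,x(\xi'))-D_k|\,\nu_k^\xi(d\xi')\le29\beta$. Both $d_g(z,x(\xi'))$ and $D_k$ lie in $[0,2r]$, so
\[
\Big|\int d_g^2(z,x(\xi'))\,\nu_k^\xi(d\xi')-D_k^2\Big|\le116\beta r .
\]
The heavy atom does not move, and $D_k^2\le D_{k-1}^2$. It follows that
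\[
F_{\mu_k^\xi}(z)-F_{\mu_{k-1}^\xi}(z)\le\tfrac18\cdot232\beta r=29\beta r,\qquad2\le k\le n,
\]
uniformly in $z\in B_r$. Also $d_g(o,X_0^\xi)=0$ and $U_1\le4r^2$. Therefore $\V_r\le4r^2+29\beta rn\le5r^2$, and $C_m\ge n/80\ge r/(8000\beta)$.
\end{proof}

For a static signal, one law must be consistent with all the answers. The added mass must then be shared among the steps, which costs a logarithm.

\begin{lem}[Large Radius, Static Signals]\label{lem:static}
If $r\ge\max\{50,10\beta\log r\}$, then $C_m^0\ge r/(320\beta\log r)$.
\end{lem}
\begin{proof}
Fix an $m$-procedure. Put $n=\lfloor r/(10\beta\log r)\rfloor\ge1$ and $\theta=1/(8n)$. Choose a maximal family $\xi_1,\dots,\xi_N$ with $G(\xi_i,\xi_j)<r/2-1$ for $i\ne j$. The caps of depth $r/2-1$ about these points cover $\mathbb S$, so \eqref{eq:cap} gives $\log N\ge(d-1)(r/2-3)$. By \eqref{eq:tree}, the points $x_i=x(\xi_i)$ are at mutual distance at least $r$.

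By induction on $k$, one constructs answers $y_1,\dots,y_k$, an index set $I_k$ with $|I_k|\ge\theta^{mk}N$, and probability measures $(\mu_{i,k})_{i\in I_k}$ on $\{x_1,\dots,x_N\}$. Each $\mu_{i,k}$ produces all the answers $y_1,\dots,y_k$, and it gives mass at least $(1-\theta)^k$ to $x_i$.

Start with $I_0=\{1,\dots,N\}$ and $\mu_{i,0}=\delta_{x_i}$. At step $k$, let $f=\phi_k(y_1,\dots,y_{k-1};\cdot)$, and let $K$ be the convex hull of the points $a_i=\mu_{i,k-1}(f)$, $i\in I_{k-1}$. Each set $(1-\theta)a_i+\theta K$ lies in $K$ and occupies at least a fraction $\theta^m$ of it, volume being taken in the affine hull of $K$. Some point $y_k$ therefore belongs to at least $\theta^m|I_{k-1}|$ of these sets. Let $I_k$ consist of their indices. For $i\in I_k$, there is a convex combination $\nu_i$ of the measures $\mu_{j,k-1}$ such that
\[
\mu_{i,k}=(1-\theta)\mu_{i,k-1}+\theta\nu_i\quad\text{satisfies}\quad\mu_{i,k}(f)=y_k .
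\]
The earlier answers are preserved, since they are common to all the $\mu_{j,k-1}$.

Since $8n\le r$ and $m\le2(d-1)\beta$,
\[
mn\log(8n)\le(d-1)r/5<\log N .
\]
So $I_n$ has at least two elements. Also $(1-\theta)^n\ge7/8$. By \eqref{eq:two}, a static signal with one of the laws $\mu_{i,n}$ has total squared error at least $nr^2/16$. Its variation is $r^2$, and $n\ge r/(20\beta\log r)$.
\end{proof}

\begin{lem}[One Step, Any Radius]\label{lem:small}
For every $r>0$,
\[
C_d^0\ge\frac{\tanh^4(r/2)}{6400\,\zeta(2r)^2}.
\]
\end{lem}
\begin{proof}
Let $\phi_1:B_r\to\R^d$ be the first test function of a $d$-procedure. Extend $\mu\mapsto V_\mu$ linearly to signed measures. In the notation of Example~\ref{ex:two}, put $\tau=\mu_*-\delta_o$ and $z_*=z_{r/2}$. Then $V_\tau(o)=0$. By \eqref{eq:overshoot}, in which $\ell\ge r$,
\[
|V_\tau(z_*)|\ge\big(\zeta(r)-\zeta(r/2)\big)\tanh(r/2)=\frac r2\tanh^2(r/2)\triangleq\varepsilon .
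\]

A partition of unity on $\mathbb S$ provides probability measures $\lambda_\xi$ on one finite subset of $x(\mathbb S)$, with weights continuous in $\xi$, such that $\lambda_\xi$ charges only points $x(\xi')$ with $\langle\xi,\xi'\rangle\ge\frac12$. On the $d$-sphere $\{(v,t)\in T_o\M\times\R:|v|+|t|=1\}$, define
\[
\nu_{v,t}=|v|\big(\lambda_{v/|v|}-\lambda_{-v/|v|}\big)+t\,\tau ,
\]
the first term being zero at $v=0$. The map $(v,t)\mapsto\nu_{v,t}(\phi_1)\in\R^d$ is continuous and odd. By the Borsuk--Ulam theorem it vanishes at some $(v,t)$.

Put $\nu=\nu_{v,t}$. Since $|v|+|t|=1$, it is a difference $\nu_+-\nu_-$ of two probability measures on $B_r$. Every point of $B_r$ is within $3r/2$ of $z_*$, and $\varepsilon\le r$. Hence
\[
|V_\nu(o)|\ge r|v|,\qquad|V_\nu(z_*)|\ge(1-|v|)\varepsilon-3r|v|\ge\varepsilon-4r|v| .
\]
So $|V_\nu(z)|\ge\varepsilon/5$ for some $z\in\{o,z_*\}$.

The point $z'=\Exp_z(-\frac13V_{\nu_+}(z))$ is within $r/2$ of $z$, so it lies in $B_r$. Put $\mu_\pm=\frac14\nu_\pm+\frac34\delta_{z'}$. Then
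\[
\mu_+(\phi_1)=\mu_-(\phi_1),\qquad V_{\mu_+}(z)=0,\qquad|V_{\mu_-}(z)|\ge\varepsilon/20 .
\]
Thus $b(\mu_+)=z$. Since $\|H_{\mu_-}\|\le\zeta(2r)$ on the convex set $B_r$, it follows that $d_g(z,b(\mu_-))\ge\varepsilon/(20\zeta(2r))$.

The first estimate of the procedure is the same for static signals with laws $\mu_+$ and $\mu_-$. For one of them its error is at least $\varepsilon/(40\zeta(2r))$, and both have $\V_r\le r^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Theorem~\ref{thm:main}(i), with $r_0=r$ and $L(r)=\zeta(2r)$, gives $C_d\le\psi$.

For $r\le50$, Lemma~\ref{lem:small} gives $C_d\ge C_d^0\ge c'r^4$ with a universal $c'>0$, while $\psi\le2r^4$ by \eqref{eq:psi}. For $r\ge50$, one has $\psi\le r$ and $r\ge10\log r$. Lemmas~\ref{lem:moving} and~\ref{lem:static}, with $\beta=1$, then give $C_d\ge\psi/8000$ and $C_d^0\ge\psi/(320\log r)$. This proves (i) and the first assertion of (iii). Part (ii) is Lemma~\ref{lem:moving}, and the second assertion of (iii) is Lemma~\ref{lem:static}.
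\end{proof}

\begin{remark}[Exact Initial Values]
Theorem~\ref{thm:opt} remains true, with $c$ halved, if only signals with $b_0=o$ are admitted. So knowing the exact initial value does not help a procedure. The signals of Lemma~\ref{lem:moving} already start at $o$. A static signal may be reflected through $o$ on the toss of an independent fair coin, which is revealed at time $1$. Then $b_0=o$, and the conditional laws constructed above occur with probability one half.
\end{remark}

\end{document}
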